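# Bounded Memory and Weak Signals: Optimal Inference in a Changing World

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker with $K$ memory states must guess, at a random date, a binary state of the world that follows a Markov chain. We find the limit of her optimal payoff when signals have vanishing strength $\delta$, the stopping and switching probabilities are proportional to $\delta^2$, and $\delta K$ has a positive limit. For every finite signal structure, prior and pair of switching rates, this limit is the value of a one-dimensional variational problem.

With two symmetric signals and a stationary prior, every asymptotically optimal automaton has a recency bias whenever memory is scarce but useful. Away from its two extreme beliefs, it revises its log-odds by between one and two times the Bayesian amount. The multiple satisfies a free-boundary problem and rises to two at the extremes. In the same setting, if both switching rates are positive, the limiting loss from bounded memory is doubly exponentially small in $\delta K$. For a fixed world and an initially indifferent decision-maker, we obtain a formula that joins the Hellman–Cover bound to the Bayesian payoff.

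## 1 Introduction

This paper studies how a rational decision-maker with finitely many memory states should learn about a world that may change while she observes it. We use the model of Chatterjee, Guryev and Hu (2022), which adds Markov switching to that of Wilson (2014). The central question in both papers is what optimal inference looks like when the memory constraint binds.

The known answers concern two opposite situations. In the first, the world is fixed and the horizon is arbitrarily long, so that time is free and only memory is scarce. In the second, a very small automaton is almost as good as Bayes' rule, and additional states are worthless. We study the case in between, where the decision-maker needs many signals to form an opinion, cannot wait indefinitely for them, and has too few states to count them properly.

We do so in the limit of frequent and weak signals. A signal moves a Bayesian's log-odds by an amount of order $\delta$, and the stopping and switching probabilities are proportional to $\delta^2$. The number of memory states is $K\approx\kappa/\delta$. All randomized automata of that size are allowed. We obtain three results.

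First, we determine the limit of the optimal payoff, for any finite signal structure, prior and switching rates (Theorem 2.1). This covers fixed worlds, recurrent switching and one-time regime change. The key step is a formula for the number of memory states needed to sustain a given distribution of beliefs. The signal structure enters through a single convex function, which we compute for two symmetric signals.

Second, we describe optimal behaviour for two symmetric signals and a stationary prior, when $\kappa$ is finite and large enough to be useful (Theorems 3.1 and 3.2). Beliefs are confined to an interval, and the decision-maker spends a positive fraction of her time at each end. Inside the interval she responds to almost every signal, and she *overreacts* to it: her log-odds move by $\rho$ times the Bayesian amount, where $1<\rho<2$. Once her belief is beyond both the prior and the point of indifference, $\rho$ increases with her confidence. Every asymptotically optimal sequence of automata behaves in this way.

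Third, we measure the value of memory (Theorems 4.1 and 4.2). Take two symmetric signals, equal stakes, a uniform prior and a stopping probability $r\delta^2$. In a fixed world, guessing correctly with probability $W$ requires exactly

$$\kappa=\int_0^{\ln\frac{W}{1-W}}\frac{dy}{1-\sqrt{8r}\,\sinh(y/2)} .$$

The loss relative to a Bayesian is then exponentially small in $\kappa$. If instead the state switches with probability $\alpha\delta^2$, where $\alpha>0$, the loss is $\exp\{-(2\alpha+o(1))e^{\kappa/2}\}$ as $\kappa\to\infty$. Chatterjee, Guryev and Hu argue that change makes bounded memory less of a handicap, and these two expressions say by how much.

### Related literature

Hellman and Cover (1970) find the least long-run error of a $K$-state automaton in a fixed world. Wilson (2014) introduces the random decision date, attaches beliefs to memory states, and describes optimal automata when $K$ is fixed and the stopping probability is small. With symmetric signals, adjacent states of these automata differ by two signals' worth of evidence, so the value $\rho=2$ is already present in their work. We find how $\rho$ is determined when delay is costly.

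Monte and Said (2014) study small automata in a changing world. Chatterjee, Guryev and Hu (2022) give general necessary conditions for optimality. They also show that simple rules remain optimal among $K$-state automata near parameters at which those rules are Bayesian. Their recency bias comes from a two-state rule facing strong signals, whereas ours arises with many states and weak signals.

Berg, Ordentlich and Shayevitz (2024) survey the statistical literature. For weak signals about a fixed state, Braverman, Garg and Zamir (2021) bound the memory of rules that may depend on the date. Kutay, Eryilmaz and Shroff (2026) give upper and lower bounds on the loss from finite memory in general partially observed problems. Azeredo da Silveira, Sung and Woodford (2024) derive overreaction from an information cost of memory in a linear-Gaussian model. None of these papers determines the optimal payoff or behaviour in the regime considered here.

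Several of our tools are borrowed. We treat memory as a garbling, following Blackwell (1953), and compare garblings through integrated distribution functions, as in Gentzkow and Kamenica (2016). The idea of a limiting density of states comes from high-resolution quantization (Gray and Neuhoff, 1998). Our upper bound on payoffs uses the blow-up method of Fonseca and Müller (1992).

## 2 Framework

The state of the world in period $t=0,1,\dots$ is $\theta_t\in\{H,L\}$, and $\theta_0=H$ with probability $p_0\in(0,1)$. State $\theta$ persists to the next period with probability $\Delta^\theta$. In each period $t\ge1$ the decision-maker (DM) sees a signal from a finite set $X$, equal to $x$ with probability $\mu_x^{\theta_t}$.

In each period the problem ends with probability $\eta$, and she must then guess the current state. A correct guess of $\theta$ pays $u^\theta>0$ and a wrong guess pays zero. Write $\bar u=u^H+u^L$ and $p^*=u^L/\bar u$. Her best expected payoff at belief $p$ in $H$ is

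$$u^*(p)=u^L(1-p)+\bar u\,(p-p^*)^+ .$$

Any two distinct signal distributions can be written as

$$\mu_x^H=\mu_x(1+\delta z_x/2),\qquad \mu_x^L=\mu_x(1-\delta z_x/2), \tag{1}$$

where $z$ has mean zero and variance one under the full-support distribution $\mu$. We hold $(\mu,z)$ fixed and let $\delta\to0$, with

$$\eta=r\delta^2,\qquad 1-\Delta^H=\alpha\delta^2,\qquad 1-\Delta^L=\beta\delta^2. \tag{2}$$

Here $r>0$ and $\alpha,\beta\ge0$ are fixed. The world is *fixed* if $\alpha=\beta=0$. Signals are *symmetric binary* if $z=\pm1$. We use the notation

$$\gamma=\alpha+\beta,\quad Z=\max z-\min z,\quad s(p)=p(1-p),\quad \ell(p)=\ln\frac p{1-p},\quad d\ell=\frac{dp}{s(p)}.$$

### Finite automata and beliefs

An automaton consists of a finite set $Q$ of memory states, an initial state $q^o$, a transition rule $\sigma:Q\times X\to\Delta(Q)$ and a guess for each memory state. Let $V_K^\delta$ be the highest expected payoff with $|Q|\le K$.

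The joint law $f$ of the memory state and the state of the world at the decision date is the unique solution of

$$f(q',\theta')=\eta\,\mathbb P(\theta_0=\theta')\,1_{q'=q^o}+(1-\eta)\sum_{q,\theta,x}f(q,\theta)\,\mathbb P(\theta'|\theta)\,\mu_x^{\theta'}\sigma(q,x)(q'). \tag{3}$$

Let $m(q)=f(q,H)+f(q,L)$, and discard states with $m(q)=0$. Following Wilson (2014), the *belief* at $q$ is $p(q)=f(q,H)/m(q)$. The automaton's *belief distribution* $F$ is the law of $p(q)$ under $m$. With optimal guesses its payoff is $\int u^*dF$.

### The memory cost of a belief distribution

We ask how many states are needed to produce a given $F$. Measure the dispersion of $F$ around a belief $p$ by $U_F(p)=\int(v-p)^+dF(v)$. In (3), the return to the prior and the switching of the state reduce this dispersion at the rate

$$D_F(p)=r\,[U_F(p)-(p_0-p)^+]+\int_{(p,1]}(\gamma v-\beta)\,dF(v). \tag{4}$$

Wherever $D_F(p)>0$, signals must make up the loss. Only memory states with beliefs within one signal of $p$ can contribute. After rescaling, the contribution of a state at distance $y$ is proportional to

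$$g(y)=2\,[\,\mathbb E_\mu(z-y)^+-(-y)^+].$$

This leads to a covering problem. A *cover* of an interval of length $L$ is a finite set of points $y_i\in\mathbb R$ with weights $w_i\ge0$ such that

$$h(y)\equiv\sum_i w_i\,g(y-y_i)\ge1\quad\text{throughout the interval.} \tag{5}$$

Let $\mathcal C$ be the closure of the set of pairs $(c,n)$ for which some cover has total weight at most $cL$ and at most $nL$ points. Define $n(c)=\min\{n:(c,n)\in\mathcal C\}$, with $\min\emptyset=\infty$.

**Lemma 2.1.** *The function $n$ is convex, nonincreasing and lower semicontinuous. It is infinite for $c<1$, finite for $c>1$, and tends to $1/Z$ as $c\to\infty$. For symmetric binary signals,*

$$n(c)=\frac1\rho,\qquad\text{where }\rho\in[1,2)\text{ solves }\ \rho(2-\rho)=\frac1c. \tag{6}$$

In (6), $\rho$ is the distance between neighbouring beliefs, measured in signals. Wider spacing saves states, but it retains only a fraction $1/c=1-(\rho-1)^2$ of the information in each signal.

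Let $F'$ denote the density of the absolutely continuous part of $F$. Call a distribution $F$ on $[0,1]$ *admissible* if its mean is $(rp_0+\beta)/(r+\gamma)$ and

$$c_F\equiv\frac{s^2F'}{2D_F}\ge1\quad\text{almost everywhere on }\{D_F>0\}. \tag{7}$$

Define its *memory cost*, and the value of a memory budget $\kappa$, by

$$\mathcal K(F)=\int_{\{D_F>0\}}n(c_F)\,d\ell,\qquad W(\kappa)=\sup\Big\{\int u^*dF:\ F\text{ admissible},\ \mathcal K(F)\le\kappa\Big\}. \tag{8}$$

**Theorem 2.1.** *Assume (1) and (2), and let $\delta\to0$ with $\delta K\to\kappa\in(0,\infty]$.*

1. *$V_K^\delta\to W(\kappa)$.*
2. *The supremum in (8) is attained. If automata with at most $K$ states have payoffs tending to $W(\kappa)$, every weak limit of their belief distributions attains it.*
3. *The unconstrained optimal payoff converges to $W(\infty)$, and $W(\infty)=\lim_{\kappa\to\infty}W(\kappa)$.*

The theorem replaces a choice among all transition rules on a growing set of states with the choice of one distribution on $[0,1]$. For the upper bound, we show that the beliefs of any automaton form a cover near each point where $D_F>0$. For the lower bound, we assemble a belief distribution from efficient covers, and Blackwell's theorem then supplies a transition rule that generates it.

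## 3 Recency bias

From now on the prior is *stationary*, meaning that $\gamma p_0=\beta$. In a fixed world every prior is stationary. For admissible $F$, put $Y(p)=U_F(p)-(p_0-p)^+$. Then, almost everywhere,

$$D_F=(r+\gamma)Y-\gamma(p-p_0)Y',\qquad\text{and}\qquad\int u^*dF=u^*(p_0)+\bar u\,Y(p^*). \tag{9}$$

The function $Y$ is nonnegative, is convex on each side of $p_0$, and peaks at $p_0$. Both $Y$ and $D_F$ are positive on the interior $I=(p_-,p_+)$ of the convex hull of the support of $F$, and they vanish outside its closure. The DM's problem is to maximize $Y(p^*)$.

**Lemma 3.1.** *Suppose that the prior is stationary, and let $\kappa_0=|\ell(p^*)-\ell(p_0)|/Z$. Then $W(\kappa)>u^*(p_0)$ if and only if $\kappa>\kappa_0$.*

The threshold is the one implied by the Hellman–Cover bound, and it does not depend on the horizon or on persistence.

To describe the optimum above it, suppose that $F$ is absolutely continuous on $I$, and write $c=c_F$. On each side of $p_0$ the function $Y$ solves

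$$\tfrac12s^2\varphi''=c\,[(r+\gamma)\varphi-\gamma(p-p_0)\varphi']. \tag{10}$$

Let $\varphi_-$ and $\varphi_+$ be the solutions on $I$ that agree with $Y$ to the left and to the right of $p_0$, respectively. Define

$$G(p,v)=\frac{\varphi_-(\min\{p,v\})\,\varphi_+(\max\{p,v\})}{(\varphi_-'\varphi_+-\varphi_-\varphi_+')(v)},\qquad \psi(v)=G(p^*,v). \tag{11}$$

Then $Y=G(\cdot,p_0)$. The number $\psi(v)$ is the marginal loss in $Y(p^*)$ from time spent at belief $v$ without learning.

**Theorem 3.1.** *Suppose that signals are symmetric binary, the prior is stationary and $\kappa_0<\kappa<\infty$. Let $F$ be any maximizer in (8).*

1. *The support of $F$ is an interval $[p_-,p_+]\subset(0,1)$ whose interior $I$ contains $p_0$ and $p^*$. There is an atom at each end. On $I$, $F$ is absolutely continuous and $c_F=1/[\rho(2-\rho)]$ for a continuous function $\rho:I\to(1,2)$.*

2. *There is $\lambda>0$ such that*
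$$\frac{\rho-1}{(2-\rho)^2}=\frac{\lambda\,s}{4\,\psi D_F}\quad\text{on }I, \tag{12}$$
$$\lim_{p\to p_\pm}\frac{\psi(p)\,|Y'(p)|}{|p-p_\pm|}=\frac{\lambda}{2s(p_\pm)},\qquad \int_I\frac{d\ell}{\rho}=\kappa. \tag{13}$$

3. *The function $\rho$ is strictly increasing above $\max\{p_0,p^*\}$, strictly decreasing below $\min\{p_0,p^*\}$, and tends to $2$ at both ends of $I$.*

Equations (10)–(13) form a free-boundary problem, in which $\lambda$ is the shadow price of memory. By (12), the DM spaces her beliefs most finely where $\psi D_F/s$ is largest, that is, where information is both needed and valuable. She never spaces them as finely as a Bayesian would. At $\rho=1$, wider spacing gives a first-order saving of states at a second-order cost in information.

The next result turns this description of beliefs into a description of updating. Draw a memory state $q$ from $m$, the next signal $x$ from its conditional distribution given $q$, and the next memory state $q'$ from $\sigma(q,x)$.

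**Theorem 3.2.** *Under the assumptions of Theorem 3.1, take any automata with at most $K$ states, where $\delta K\to\kappa$, whose payoffs tend to $W(\kappa)$. Pass to a subsequence along which their belief distributions converge, and let $I$ and $\rho$ belong to the limit. For every compact interval $J\subset I$ and every $\xi>0$,*

$$\mathbb P\Big(p(q)\in J\ \text{ and }\ \Big|\frac{\ell(p(q'))-\ell(p(q))}{\delta z_x}-\rho(p(q))\Big|>\xi\Big)\to0. \tag{14}$$

For a Bayesian the ratio in (14) tends to one. The constrained DM therefore treats the latest signal as if it were $\rho$ times as strong as it is. Her beliefs are nevertheless calibrated, since $p(q)$ is the true probability of $H$ at $q$. Each interior state is entered from below with too little evidence for its belief and from above with too much, and the two errors cancel.

The proof also shows that, inside $I$, she moves to the adjacent belief in the direction of the signal with probability tending to one. Thus the ladder form of the automaton is derived and not assumed.

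## 4 The value of memory

We first solve (8) for a fixed world in which the DM is initially indifferent. For $t\in[0,1)$, let

$$\Phi(t)=\sup_{c>1}\frac{1-ct}{n(c)} .$$

**Theorem 4.1.** *Suppose that $\alpha=\beta=0$ and $p_0=p^*$. For any finite signal structure and $0<\kappa<\infty$,*

$$W(\kappa)=u^*(p_0)\Big(1+\tanh\frac\Lambda2\Big),\qquad\text{where}\qquad \kappa=2\int_0^\Lambda\frac{dy}{\Phi(8r\sinh^2(y/2))}. \tag{15}$$

*For symmetric binary signals the second equation is*

$$\kappa=\int_0^\Lambda\frac{dy}{1-\sqrt{8r}\,\sinh(y/2)}, \tag{16}$$

*and $\rho(p_0)=2-\sqrt{8r}\,\sinh(\Lambda/2)$.*

Take symmetric binary signals and $u^H=u^L=1$, so that $\Lambda$ is the log-odds of a correct guess. As $r\to0$ we get $\Lambda=\kappa$ and $\rho(p_0)=2$, which is the Hellman–Cover solution. As $\kappa\to\infty$, $\rho(p_0)\to1$ and $W$ tends to the Bayesian payoff $\frac12+\frac12(1+8r)^{-1/2}$. The integrand in (16) has a simple pole, so the loss is of order $\exp(-\kappa\sqrt{1+8r}/2)$.

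For an intermediate example, let $r=1/8$. An accuracy of $3/4$ then requires $\kappa\approx1.62$, against $1.10$ with unlimited time, and $\rho(p_0)\approx1.42$.

In a changing world the loss vanishes much faster.

**Theorem 4.2.** *Suppose that signals are symmetric binary, $\alpha,\beta>0$ and the prior is stationary. As $\kappa\to\infty$,*

$$\ln\frac1{W(\infty)-W(\kappa)}\ \sim\ 2\sqrt{\alpha\beta}\;e^{\kappa/2}. \tag{17}$$

A Bayesian who is nearly sure of $H$ must allow for a switch, which pulls her log-odds back at a rate close to $\alpha e^{\ell}$. Extreme beliefs are therefore very rare, and little is lost by having no states for them. The budget needed for a loss of $\epsilon$ grows like $2\ln\ln(1/\epsilon)$, whereas under (16) it is proportional to $\ln(1/\epsilon)$. The right side of (17) depends neither on the horizon nor on the stakes.

## 5 Conclusion

With weak signals, the design of an optimal automaton reduces to the choice of a belief distribution subject to a memory cost. For symmetric binary signals and a stationary prior, a useful but scarce memory produces bounded beliefs and overreaction to the latest signal, by a factor that approaches two at the extremes.

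All our results take $\delta\to0$ first. We have not shown that the maximizer in (8) is unique, and Theorem 3.1 gives conditions that every maximizer satisfies. Computing $n$ for other signal structures remains open, as does describing the maximizers when the prior is not stationary.

## 6 Appendix: Proofs

The letter $C$ denotes positive constants that may change from line to line, and $\mathbf 1_p$ is the unit mass at $p$.

### Proof of Lemma 2.1

The function $g$ is continuous and nonnegative. It is positive exactly on $(\min z,\max z)$, and $\int g=\mathbb E z^2=1$.

Covers placed end to end form a cover, so $\mathcal C$ is convex. It is also closed and contains every pair larger than one of its members. This gives the first three properties.

Integrating (5) shows that the total weight is at least $L$, so $n(c)=\infty$ for $c<1$. For $c>1$, a fine lattice with equal weights on a long interval gives a cover, by convergence of Riemann sums. Each point reaches an interval of length $Z$, so $n\ge1/Z$. A lattice with spacing just below $Z$ and large weights approaches this bound.

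Now let $z=\pm1$, so that $g(y)=(1-|y|)^+$. The lattice with spacing $\rho\in[1,2)$ and weights $1/(2-\rho)$ satisfies (5). Hence $n(c)\le1/\rho$ in (6).

For the converse, define the convex function

$$B(\rho)=\rho\ \text{ on }[0,1],\qquad B(\rho)=\frac1{2-\rho}\ \text{ on }[1,2).$$

Suppose that $h\ge1$ between two consecutive points, which we place at $0$ and $\rho$. Then $\rho<2$. If $\rho\le1$, clearly $\int_0^\rho h\ge B(\rho)$.

If $\rho>1$, consider the contribution to $h$ of the points at or below $0$. It is convex on $[0,1]$ and vanishes at $1$. It is at least one at $\rho-1$, where no other point contributes. It is therefore at least $(1-y)/(2-\rho)$ on $[0,\rho-1]$, which gives

$$\int_0^{\rho-1}(h-1)\ge\frac{(\rho-1)^2}{2(2-\rho)}.$$

The same bound holds on $[1,\rho]$. Since $\rho+(\rho-1)^2/(2-\rho)=B(\rho)$,

$$\int_0^\rho h\ \ge\ B(\rho)+\int_{\rho-1}^1(h-1). \tag{18}$$

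We call $[\rho-1,1]$ the *middle* of the gap.

Take a cover with $k$ points and repeat it with period $L$. Its total weight equals the integral of $h$ over one period. By the bounds above and Jensen's inequality, this is at least $kB(L/k)$. If $\rho=L/k>1$, the weight per unit length is thus at least $1/[\rho(2-\rho)]$. This proves (6). □

### Proof of Theorem 2.1

**Step 1: the balance condition.** Let $F^\delta$ put mass $m(q)$ on beliefs $p(q)$. After the state of the world moves, belief $v$ becomes $\tilde v=v+\delta^2(\beta-\gamma v)$. Signal $x$ then has probability $\mu_x[1+\delta z_x(\tilde v-\frac12)]$, and it changes the belief by

$$\frac{\delta\,s(\tilde v)\,z_x}{1+\delta z_x(\tilde v-\frac12)}. \tag{19}$$

Write $p(q,x)$ for the resulting posterior. Let $P'$ equal $p_0$ with probability $\eta$ and $p(q,x)$ otherwise. Define

$$\Gamma(p)=\mathbb E(P'-p)^+-U_{F^\delta}(p),\qquad S_q(p)=\mathbb E[(p(q,x)-p)^+\mid q]-(\tilde p(q)-p)^+ .$$

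Then

$$\Gamma(p)=(1-\eta)\sum_q m(q)S_q(p)-\delta^2D^\delta(p), \tag{20}$$

where

$$\delta^2D^\delta(p)=\eta[U_{F^\delta}(p)-(p_0-p)^+]+(1-\eta)\int[(v-p)^+-(\tilde v-p)^+]\,dF^\delta(v).$$

Comparison with (4) gives

$$|D^\delta(p)-D_{F^\delta}(p)|\le C\delta^2+C\,F^\delta([p-\gamma\delta^2,p+\gamma\delta^2]). \tag{21}$$

The function $S_q$ equals $\mathbb E[(p(q,x)-p)^+|q]$ for $p\ge\tilde p(q)$, and $\mathbb E[(p-p(q,x))^+|q]$ otherwise. It vanishes unless $|p-p(q)|\le C\delta$. Suppose that $0<s_1<s<s_2$ on a compact interval, and fix $\epsilon>0$. Comparing term by term with (19), for small $\delta$ and all beliefs within $O(\delta)$ of the interval,

$$(1-\epsilon)\frac{\delta s_1}2\,g\Big(\frac{p-\tilde p(q)}{\delta s_1}\Big)\le S_q(p)\le(1+\epsilon)\frac{\delta s_2}2\,g\Big(\frac{p-\tilde p(q)}{\delta s_2}\Big). \tag{22}$$

Now suppose that $F^\delta$ comes from an automaton. Let $P$ be the belief of the next memory state, which is $q^o$ on the event of probability $\eta$. By (3), $P$ has law $F^\delta$ and $\mathbb E[P'|P]=P$. Hence

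$$\Gamma(p)=\mathbb E\big[\,|P'-p|\,;\ p\text{ lies between }P\text{ and }P'\,\big]\ge0. \tag{23}$$

**Step 2: the upper bound.** Take automata with at most $K$ states, and pass to a subsequence with $F^\delta\to F$ weakly. The identity $\mathbb EP'=\mathbb EP$ gives $F$ the required mean.

Suppose first that $\kappa<\infty$. Let $\nu^\delta$ put mass $\delta$ on each atom of $F^\delta$. We may assume that $\nu^\delta$ converges to a measure $\nu$, whose mass is at most $\kappa$.

Take $p\in(0,1)$ with $D_F(p)>0$ at which $F$ and $\nu$ have finite derivatives. Fix $\epsilon>0$, and put $d=(1-\epsilon)D_F(p)$ and $s_2=(1+\epsilon)s(p)$. Let $J$ be a sufficiently short closed interval centred at $p$. Since $F$ has no atom at $p$, (21) gives $D^\delta\ge d$ on $J$ for small $\delta$. For the states within $C\delta$ of $J$, merging those with equal beliefs, set

$$y_q=\frac{\tilde p(q)}{\delta s_2},\qquad w_q=\frac{(1+\epsilon)s_2\,m(q)}{2\delta d}.$$

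By (20), (22) and (23),

$$h(y)=\sum_q w_q\,g(y-y_q)\ \ge\ 1+\frac{\Gamma(\delta s_2y)}{\delta^2d}\ \ge 1\qquad\text{whenever }\delta s_2y\in J. \tag{24}$$

This is a cover of an interval of length $|J|/(\delta s_2)$. Letting $\delta\to0$, we obtain

$$\Big(\frac{(1+\epsilon)s_2^2\,F(J)}{2d\,|J|},\ \frac{s_2\,\nu(J)}{|J|}\Big)\in\mathcal C.$$

Let $J$ shrink to $p$, and then let $\epsilon\to0$. It follows that

$$c_F\ge1\quad\text{and}\quad \nu'\ge n(c_F)/s\qquad\text{almost everywhere on }\{D_F>0\}. \tag{25}$$

So $F$ is admissible and $\mathcal K(F)\le\kappa$. The limiting payoff is at most $\int u^*dF\le W(\kappa)$.

The inequality $c_F\ge1$ follows from integrating (24), whatever the number of states. It therefore holds when $\kappa=\infty$. It also holds for the unconstrained DM, whose countably many memory states are the signal histories. In both cases the limiting payoff is at most $W(\infty)$.

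**Step 3: creating slack.** Take an admissible distribution with cost at most $\kappa$, and a small $t>0$. Let $F$ be its image under $p\mapsto(1-t)p+t/2$. Apply the same map to $p_0$, replace $\beta$ by $(1-t)\beta+t\gamma/2$, and keep $r$ and $\gamma$. Until Step 5 we use these parameters.

The map multiplies $D$ by $1-t$, divides the density by $1-t$, and does not lower $s$. It therefore multiplies $c$ by at least $(1-t)^{-2}$ and $d\ell$ by at most $1-t$. Hence $F$ is admissible and

$$A\equiv\int_{\{D_F>0\}}n\big((1-t)c_F\big)\,d\ell\le(1-t)\kappa. \tag{26}$$

The mean condition implies that $D_F\le0$ outside the convex hull of the support, which lies in $[t/2,1-t/2]$. The integrand is at most $n(1/(1-t))$. So $A$ is finite even when $\kappa=\infty$.

**Step 4: discretization.** Fix $\epsilon>0$, and then a much smaller $\epsilon'>0$. Partition $[t/4,1-t/4]$ into finitely many points and open intervals $I_j$, so that each interval has length and $F$-mass at most $\epsilon'$. On each $I_j$ the function $D_F$ varies by at most $C\epsilon'$.

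Let $D_j=\sup_{I_j}D_F$ and $s_j=\inf_{I_j}s$. Call $I_j$ *active* if $D_j\ge\epsilon$, and in that case put

$$c_j=\frac{s_j^2F(I_j)}{2D_j|I_j|}.$$

For small $\epsilon'$, $D_F$ is positive on each active interval, and $(1-2t/3)c_j$ exceeds the average of $(1-t)c_F$ there. By Jensen's inequality and the definition of $\mathcal C$, there is a cover with weight per unit length at most $(1-t/2)c_j$, and with $n_j$ points per unit length, where

$$\frac{n_j|I_j|}{s_j}\le(1+t/2)\int_{I_j}n\big((1-t)c_F\big)\,d\ell. \tag{27}$$

Scale this cover by $\delta(1-\epsilon')s_j$, and repeat it until the closure of $I_j$ is covered. To each point, of weight $w_i$, associate the belief $v$ whose image $\tilde v$ is that point, and give it probability

$$\frac{2\delta D_jw_i}{(1-\epsilon')^2s_j}.$$

By (22), these beliefs contribute at least $\delta^2D_j$ to $\sum_qm(q)S_q$ on the closure of $I_j$. Their total probability is at most $(1-t/2)(1-\epsilon')^{-3}F(I_j)+O(\delta)$, which is less than $F(I_j)$.

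Put the unused mass of each interval, active or not, at its midpoint. Keep the atoms of $F$ at the partition points. Call the result $F^\delta$. By (26) and (27), it has at most

$$\frac{(1+t/2)A}{(1-\epsilon')\delta}+O(1)$$

atoms, which is less than $K$ for small $\epsilon'$ and $\delta$.

The distribution functions of $F^\delta$ and $F$ differ by at most $2\epsilon'$. We can therefore change the prior by $O(\epsilon'+\delta^2)$ so that $P'$ has exactly the mean of $F^\delta$. We claim that, for small $\delta$,

$$\Gamma\ge-2\epsilon\delta^2\quad\text{on }[t/4,1-t/4]. \tag{28}$$

Within $\gamma\delta^2$ of a partition point with positive mass, that atom contributes a term of order $\delta$ to (20), which dominates $\delta^2D^\delta$. Elsewhere on the closure of $I_j$, (21) gives $D^\delta\le D_j+C\epsilon'+O(\delta^2)$. Either $D_j<\epsilon$, or $\delta^2D_j$ is offset by the cover. This proves (28).

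**Step 5: the automaton.** Consider an auxiliary environment with the modified parameters, in which the signal also reveals the state with probability $\epsilon_1\delta^2$, where $\epsilon_1=64\epsilon/t^2$. Let $P''$ be the analogue of $P'$.

Revealing the state at belief $v$ raises the expectation of $(\cdot-p)^+$ by $\min\{v,p\}-vp$. This is at least $t^2/16$ when $v,p\in[t/4,1-t/4]$. By (28), $\mathbb E(P''-p)^+\ge U_{F^\delta}(p)$ on that interval. Outside it the inequality follows from Jensen's inequality, because the means agree.

Thus $P''$ is a mean-preserving spread of $F^\delta$. By Blackwell (1953), it can be coupled with a variable $P$ of law $F^\delta$ so that $\mathbb E[P''|P]=P$. Use the atoms of $F^\delta$ as memory states. After each signal, draw the next state from the conditional law of $P$ given that $P''$ equals the current posterior. Draw the initial state in the same way, using the prior.

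The probabilities $m(q)p(q)$ and $m(q)(1-p(q))$ then solve (3) in the auxiliary environment, with this random initial state. By uniqueness of the solution, the automaton earns $\int u^*dF^\delta$ there.

The expected number of periods is $1/(r\delta^2)$. The auxiliary and true environments can therefore be coupled to agree until the decision date, except with probability $O(t+\epsilon'+\epsilon_1)$. Choosing the best deterministic initial state does not lower the payoff.

Let $\delta$, $\epsilon'$, $\epsilon$ and $t$ tend to zero in that order. This gives $\liminf V_K^\delta\ge W(\kappa)$, which with Step 2 proves parts 1 and 2. For any admissible distribution and fixed tolerances, the construction used $O(1/\delta)$ states. Hence $W(\kappa)\to W(\infty)$, and part 3 follows. □

### Facts about equation (10)

The remaining proofs assume a stationary prior. Statements for $p>p_0$ have counterparts for $p<p_0$, obtained by exchanging $H$ and $L$. Since $n\ge1/Z$, a distribution of finite cost has $0<p_-\le p_+<1$.

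Let $J=[p_1,p_2]\subset(0,1)$ contain $p_0$ in its interior, and let $c\ge1$ be integrable on $J$. Put

$$\Omega_c(p)=\exp\Big(-\int_{p_0}^p\frac{2c(v)\gamma(v-p_0)}{s(v)^2}\,dv\Big).$$

Equation (10) reads $(\varphi'/\Omega_c)'=2c(r+\gamma)\varphi/(s^2\Omega_c)$. Impose $\varphi'=R_1\varphi$ at $p_1$ and $\varphi'=-R_2\varphi$ at $p_2$. Here $R_i\in(0,\infty]$, and $R_i=\infty$ means $\varphi(p_i)=0$.

The solutions $\varphi_-$ and $\varphi_+$ that satisfy the left and the right condition can be taken positive inside $J$. Then $\varphi_-$ is increasing, $\varphi_+$ is decreasing, and their Wronskian is a positive multiple of $\Omega_c$. So (11) is the Green's function of this problem, and it is positive inside $J$. It depends smoothly on $c\in L^1(J)$ and on finite $R_i$. We use three facts.

**(G1)** $G(p,v)\le G(v,v)=1/(\varphi_-'/\varphi_-+|\varphi_+'|/\varphi_+)(v)$. This follows from the monotonicity of $\varphi_\pm$.

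**(G2)** The function $\tilde Y=G(\cdot,p_0)$ is convex on each side of $p_0$, by (10), and its slope falls by one at $p_0$. If $R_1=R_2=\infty$, extend it by zero. Then $\tilde Y''+\mathbf 1_{p_0}$ is an admissible distribution, whose ratio (7) is $c$.

Alternatively, let $F$ be admissible with finite cost and $J\subset I$, and read $R_1,R_2$ from its function $Y$, using derivatives from inside $J$. Extend $\tilde Y$ continuously by multiples of the two tails of $Y$. This again gives an admissible distribution. Its ratio is $c$ on $J$ and $c_F$ outside $J$, because scaling a tail scales $F'$ and $D_F$ equally.

**(G3)** If $Y$ solves (10) and $D$ is given by (9), differentiation yields $(D/\Omega_c)'=rY'/\Omega_c$. So $D/\Omega_c$ decreases to the right of $p_0$.

### Proof of Lemma 3.1

If $Y(p^*)>0$, the open interval $I$ contains both $p_0$ and $p^*$. Since $n\ge1/Z$, the cost exceeds $\kappa_0$.

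Conversely, let $\kappa>\kappa_0$. Apply (G2) with zero boundary values, a large constant $c$, and an interval slightly larger than the one spanned by $p_0$ and $p^*$. The cost is below $\kappa$, and $G(p^*,p_0)>0$. □

### Proof of Theorem 3.1

By Lemma 3.1, $I$ contains $p_0$ and $p^*$. Write $c=c_F$ and $D=D_F$. The function $c$ is locally integrable on $I$. Take a compact interval $J\subset I$ with $p_0$ and $p^*$ in its interior, and use the second construction in (G2).

**Absolute continuity.** Let $F_s$ be the singular part of $F$. Inside $J$,

$$-Y''+2cD/s^2=\mathbf 1_{p_0}-F_s .$$

Hence $Y(p^*)=G(p^*,p_0)-\int_{\operatorname{int}J}G(p^*,v)\,dF_s(v)$. By (G2), the value $G(p^*,p_0)$ is attainable at the same cost. So $F_s$ vanishes inside every such $J$, and therefore on $I$.

The Green's function on $J$ is now the restriction of (11), whatever $J$ is. Since $Y$ is convex to the right of $p_0$ and $Y(p_+)=0$, (G1) gives

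$$\psi(p)\le Y(p)/|Y'(p)|\le p_+-p\qquad\text{for }p>p_0. \tag{29}$$

**The first-order condition.** Use $n=1/\rho$ as the choice variable, so that $c=n^2/(2n-1)$ and

$$\frac{dc}{dn}=-\frac{2(\rho-1)}{(2-\rho)^2}.$$

Values $n>1$ may be allowed, since they give $c>1$ at a true cost below $n$.

Replace $n$ by $n+t\zeta$, where $\zeta$ is bounded and supported on a subset of $J$ on which $n$ is bounded away from $1/2$. Differentiating (10), the derivative of $Y(p^*)$ at $t=0$ is

$$-\int\psi\,\frac{2D}{s^2}\,\frac{dc}{dn}\,\zeta\,dp=\int\frac{4\psi D(\rho-1)}{s(2-\rho)^2}\,\zeta\,d\ell. \tag{30}$$

This must vanish whenever $\int\zeta\,d\ell=0$. Hence (12) holds almost everywhere, for a constant $\lambda\ge0$.

Suppose that $\lambda=0$. Then $c\equiv1$, and $Y=G(\cdot,p_0)$ for the problem on $[p_-,p_+]$ with zero boundary values. Lowering $n$ by $t$ on a fixed subinterval changes $c$ by $O(t^2)$ and frees a budget proportional to $t$. Spend it on raising $p_+$. The derivative of $Y(p^*)$ with respect to $p_+$ is $|Y'(p_+-)|\,\varphi_-(p^*)/\varphi_-(p_+)>0$. The payoff rises for small $t$, a contradiction.

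Thus $\lambda>0$. Since $\psi D/s$ is continuous and positive on $I$, (12) defines a continuous $\rho$ with values in $(1,2)$. By (30), unused budget would raise the payoff, so $\int_Id\ell/\rho=\kappa$.

**Monotonicity.** For $p>\max\{p_0,p^*\}$, (11) shows that $\psi$ is a positive multiple of $Y/\Omega_c$. So $\psi D/s$ is proportional to

$$\frac1p\cdot\frac{Y}{1-p}\cdot\frac{D}{\Omega_c}.$$

The first factor is strictly decreasing. The second is decreasing because $Y$ is convex there and $Y(1)=0$. The third is decreasing by (G3). By (12), $\rho$ is strictly increasing. By (29), $\psi D/s\to0$ at $p_+$, so $\rho\to2$.

**The boundary condition.** Take $p_2$ close to $p_+$. Stretch the tail of $Y$ beyond $p_2$ horizontally by the factor $1+t$, and attach it as in (G2). This replaces $R_2$ by $R_2/(1+t)$.

Differentiating the boundary condition gives $\partial Y(p^*)/\partial R_2=-\psi(p_2)Y(p_2)$. The derivative of $Y(p^*)$ at $t=0$ is therefore $\psi(p_2)|Y'(p_2)|$.

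At corresponding points of the tail, (7) and (9) show that $c$ is multiplied by a smooth factor $1+O(t)$, uniformly. Moreover $c\to\infty$ at $p_+$, while $n(c)\to1/2$ and $c\,n'(c)\to0$ as $c\to\infty$. The derivative of the cost at $t=0$ is thus

$$(1+o(1))\,\frac{p_+-p_2}{2s(p_+)}\qquad\text{as }p_2\to p_+ .$$

Offset the change in cost by a variation of $n$ inside $J$. By (30) and optimality, the derivative of $Y(p^*)$ from stretching equals $\lambda$ times the derivative of the cost. This proves (13).

Finally, (13) and (29) give $F(\{p_+\})=|Y'(p_+-)|\ge\lambda/(2s(p_+))>0$. □

### Proof of Theorem 3.2

The limit $F$ is a maximizer by Theorem 2.1. By (25) and the budget equation in (13), every limit of $\nu^\delta$ equals $d\ell/\rho$ on $I$. The functions $s$, $D_F$, $F'$ and $\rho$ are continuous and positive on $I$. We may take $\xi$ so small that $1+2\xi\le\rho\le2-2\xi$ on $J$. Constants below may depend on $\xi$ and $J$, but not on $\epsilon$ or $\delta$.

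Fix a small $\epsilon$. Divide $J$ into intervals so short that the four functions vary on each by a factor of at most $1+\epsilon/2$. Take one such interval $J'$, and let $\bar\rho$ be the value of $\rho$ at its centre. Construct the cover (24) for $J'$, of length $L=|J'|/(\delta s_2)$.

Let $\rho_i<2$ be the lengths of the gaps between consecutive points in the covered interval. By convergence of $\nu^\delta$ and $F^\delta$, for small $\delta$ there are $(1+O(\epsilon))L/\bar\rho$ gaps, and the total weight is $(1+O(\epsilon))LB(\bar\rho)/\bar\rho$. Also $\sum_i\rho_i=L+O(1)$. Therefore

$$\sum_i\Big[\int_{\text{gap }i}h-B(\rho_i)\Big]+\sum_i\Big[B(\rho_i)-B(\bar\rho)-B'(\bar\rho)(\rho_i-\bar\rho)\Big]=O(\epsilon L). \tag{31}$$

Every bracket is nonnegative, by the proof of Lemma 2.1. Call a gap *good* if $|\rho_i-\bar\rho|\le\xi$. Equation (31) has three consequences.

(a) Only $O(\epsilon L)$ gaps are not good, because $B$ is convex and $B''\ge2$ on $(1,2)$.

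(b) The integral of $h$ over any $O(\epsilon L)$ gaps is $O(\epsilon L)$, because the integral over one gap equals its two brackets plus $O(1)$.

(c) The integral of $h-1$ over the middles of the good gaps is $O(\epsilon L)$, by (18).

States within $O(\delta)$ of an endpoint of $J'$ have vanishing total probability, since $F$ has no atom there, and we ignore them. Call a remaining point *good* if the two nearest gaps on each side of it are good.

By (a), $O(\epsilon L)$ points are not good. Their unit neighbourhoods meet $O(\epsilon L)$ gaps, since good gaps are longer than one. Their total weight is at most the integral of $h$ over those gaps, which is $O(\epsilon L)$ by (b). The corresponding memory states thus have probability $O(\epsilon|J'|)$.

Now start from a good point $y_i$, with signal $z_x=1$. In the rescaled units the posterior is $y_i+1+O(\epsilon)$, and the beliefs of the memory states differ from their points by $O(\delta)$. Suppose that the next belief is not the one associated with $y_{i+1}$. Then the segment between it and the posterior contains, up to $O(\epsilon)$, the middle of one of the two gaps above $y_i$. Each of these middles has length at least $\xi$. The same argument applies to $z_x=-1$.

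Let $\pi$ be the total probability of such moves from good points. By (23), the integral of $\Gamma$ over the middles of the good gaps, in the original units, is at least $\delta^2\pi/C$. By (24) and (c), it is $O(\delta^3\epsilon L)=O(\delta^2\epsilon|J'|)$. Hence $\pi=O(\epsilon|J'|)$.

Every other move from a good point changes the log-odds by $\delta z_x$ times a number within $\xi+O(\epsilon)$ of $\rho(p(q))$. Sum over the intervals $J'$, let $\delta\to0$, and then let $\epsilon\to0$. This proves (14) with $2\xi$ in place of $\xi$, which suffices. □

### Proof of Theorem 4.1

Write $T(y)=8r\sinh^2(y/2)$ and $N(\Lambda)=\int_0^\Lambda dy/\Phi(T(y))$. The function $\Phi$ is continuous and nonincreasing, with $0<\Phi(t)\le Z(1-t)$. So $N$ is increasing and convex, and it diverges as $T(\Lambda)\to1$. In particular (15) determines $\Lambda$.

**Upper bound.** Take an admissible $F$ with cost at most $\kappa$ and $Y(p_0)>0$. For $p\in[p_0,p_+)$ let

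$$a=\int_{(p,1]}v\,dF(v),\qquad b=\int_{(p,1]}(1-v)\,dF(v),\qquad y=\ln\frac ab-\ell(p).$$

Then $Y=a(1-p)-bp$ and $Y^2/(s\,ab)=4\sinh^2(y/2)$. Also $y\ge0$, and $y\to0$ as $p\to p_+$. Since $F'=2c_F\,rY/s^2$, almost everywhere

$$-\frac{dy}{d\ell}=1-\frac{sF'Y}{ab}=1-c_FT(y). \tag{32}$$

While $T(y)<1$, the right side is at most $\Phi(T(y))\,n(c_F)$.

The function $\ln(a/b)$ is nondecreasing in $p$, so its singular part can only lower $y$ as $p$ falls. Integrating (32) downward from $p_+$ therefore gives

$$N(y(p))\le\int_p^{p_+}n(c_F)\,d\ell .$$

This bound also prevents $T(y)$ from reaching one. Let $\Lambda_+=y(p_0)$, and define $\Lambda_-$ symmetrically from the lower tail. Then $N(\Lambda_+)+N(\Lambda_-)\le\kappa$. By convexity, $(\Lambda_++\Lambda_-)/2\le\Lambda$.

Let $A_+=\int_{(p_0,1]}v\,dF/p_0$ and $A_-=\int_{[0,p_0)}v\,dF/p_0$, so that $A_++A_-\le1$. Computing $Y(p_0)$ from each tail gives

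$$\frac{Y(p_0)}{s(p_0)}=A_+(1-e^{-\Lambda_+})=A_-(e^{\Lambda_-}-1).$$

Since $\coth$ is convex and decreasing on $(0,\infty)$,

$$\frac{s(p_0)}{Y(p_0)}\ge\frac12\Big(\coth\frac{\Lambda_+}2+\coth\frac{\Lambda_-}2\Big)\ge\coth\frac\Lambda2. \tag{33}$$

As $\bar u\,s(p^*)=u^*(p^*)$, (9) gives the upper bound in (15).

**Lower bound.** Fix $\Lambda'\in(0,\Lambda)$ and $\epsilon>0$. By compactness, there is a step function $c(y)>1$ on $[0,\Lambda']$ with

$$1-c(y)T(y)\ge(1-\epsilon)\,\Phi(T(y))\,n(c(y)).$$

The solution of $dy/d\tau=1-c(y)T(y)$ with $y(0)=0$ reaches $\Lambda'$ at some time $\tau^*$. Take the interval with log-odds $\ell(p_0)\pm\tau^*$, and use $c(y(\tau))$ at log-odds distance $\tau$ from its nearer end.

Apply (G2) with zero boundary values. The cost is at most $2N(\Lambda')/(1-\epsilon)$, which is below $\kappa$ for small $\epsilon$. By (32), $\Lambda_\pm=\Lambda'$. There is no atom at $p_0$, so $Y(p_0)=s(p_0)\tanh(\Lambda'/2)$. Letting $\Lambda'\to\Lambda$ proves (15).

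**Symmetric binary signals.** By (6),

$$\Phi(t)=\sup_{1<\rho<2}\Big\{\rho-\frac t{2-\rho}\Big\}=2(1-\sqrt t),$$

and for $t>0$ the unique maximizer is $\rho=2-\sqrt t$. This gives (16). For an optimal $F$, every inequality in the upper bound is an equality. Hence $\Lambda_\pm=\Lambda$ and $\rho=2-\sqrt{T(y)}$ almost everywhere. The formula for $\rho(p_0)$ follows by continuity. □

### Proof of Theorem 4.2

Constants in this proof do not depend on $\kappa$. For an admissible $F$ of finite cost, write $D=D_F$ and define the nonnegative measure

$$\omega=F-(2D/s^2)\,dp .$$

**Step 1: the loss in terms of $\omega$.** Let $G_J$ be the Green's function for $c\equiv1$, with zero boundary values on an interval $J$ whose interior contains $p^*$ and the support of $F$. Since $-Y''+2D/s^2=\mathbf 1_{p_0}-\omega$,

$$G_J(p^*,p_0)-Y(p^*)=\int G_J(p^*,v)\,d\omega(v).$$

By (G2), the value $G_J(p^*,p_0)$ is attainable at finite cost. By the last display, it is eventually at least any value attainable at finite cost. So $u^*(p_0)+\bar u\,G_J(p^*,p_0)\to W(\infty)$ as $J\uparrow(0,1)$.

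We claim that $s(v)^2/C\le G_J(p^*,v)\le1$ on the support of $F$, once $J$ is large. The upper bound follows from (G1) and convexity, as in (29).

For the lower bound, the ratio $R=\varphi'/\varphi$ of a positive solution satisfies

$$R'=-R^2+\frac2{s^2}\,[\,r+\gamma-\gamma(p-p_0)R\,]. \tag{34}$$

Within distance $s(v)/2$ of $v$ we have $s\ge s(v)/2$. If $|R(v)|$ exceeded a large multiple of $s(v)^{-2}$, then $R'\le-R^2/2$ would force $R$ to blow up within that distance, on one side of $v$. Hence $|R(v)|\le C/s(v)^2$, and (G1) gives $G_J(v,v)\ge s(v)^2/C$.

On $[(1+p_0)/2,1)$, (34) also gives $R'<0$ whenever $R$ exceeds a fixed constant. Thus $\varphi_-'/\varphi_-\le C$ to the right of $p^*$. For $v\ge p^*$ it follows that

$$G_J(p^*,v)=G_J(v,v)\,\frac{\varphi_-(p^*)}{\varphi_-(v)}\ge \frac{s(v)^2}C .$$

The case $v\le p^*$ is symmetric. This proves the claim, and hence

$$\frac1C\int s^2d\omega\ \le\ W(\infty)-\int u^*dF\ \le\ \bar u\,\omega([0,1]). \tag{35}$$

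**Step 2: an upper bound on the loss.** Let $\Omega=\Omega_1$. Since $\gamma(1-p_0)=\alpha$ and $\gamma p_0=\beta$,

$$-\ln\Omega\sim2\alpha e^{\ell}\ \text{ as }p\to1,\qquad -\ln\Omega\sim2\beta e^{-\ell}\ \text{ as }p\to0 .$$

Put $\ell_\pm=\frac12\ln(\beta/\alpha)\pm\kappa/2$. At both of these log-odds, $-\ln\Omega\sim2\sqrt{\alpha\beta}\,e^{\kappa/2}$.

Apply (G2) on the corresponding interval, with $c\equiv1$ and zero boundary values. The cost is $\kappa$, and $\omega$ consists of the two atoms at the ends. By (9) and (G3), the upper atom has mass

$$\frac{D(p_+-)}{\gamma(p_+-p_0)}\le C\,\Omega(p_+),$$

and similarly for the lower one. By (35),

$$W(\infty)-W(\kappa)\le\exp\{-(1+o(1))\,2\sqrt{\alpha\beta}\,e^{\kappa/2}\}.$$

**Step 3: a lower bound on the loss.** Let $F$ be optimal, and fix $\epsilon>0$, on which constants may now depend. Let $E$ be the interval with log-odds $[\ell_--\epsilon,\ell_++\epsilon]$, and let $\underline\Omega=\min_E\Omega$. We show that, for large $\kappa$,

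$$\omega(E)\ge\underline\Omega/(C\kappa). \tag{36}$$

By Lemma 3.1, $Y(p_0)\ge Y(p^*)\ge y_0$ for some $y_0>0$ and all large $\kappa$. Since $|Y'|\le1$, we have $D\ge ry_0/2$ within distance $y_0/2$ of $p_0$. Farther to the right, (9) gives $|Y'|\le CD$, and so, as measures,

$$dD=rY'\,dp-\gamma(p-p_0)\,dF\ \ge\ -\Big(C+\frac{2\gamma(p-p_0)}{s^2}\Big)D\,dp-\gamma\,d\omega .$$

Multiply by $e^{Cp}/\Omega$ and integrate. With the symmetric argument on the left, this gives

$$\frac D\Omega\ge\frac1C-\frac{C\,\omega(E)}{\underline\Omega}\quad\text{on }E.$$

So either $\omega(E)\ge\underline\Omega/C$, which gives (36), or $D\ge\underline\Omega/C$ throughout $E$.

In the second case $E\subset\{D>0\}$, and the budget constraint implies $\int_E(1-n)\,d\ell\ge2\epsilon$, where $n=n(c_F)$. By (6), $c_F-1=(1-n)^2/(2n-1)\ge(1-n)^2$. The Cauchy–Schwarz inequality then yields

$$\omega(E)\ge\int_E(c_F-1)\frac{2D}{s}\,d\ell\ge\frac{\underline\Omega}{C}\cdot\frac{4\epsilon^2}{\kappa+2\epsilon},$$

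which again gives (36).

Finally, $s^2\ge e^{-\kappa}/C$ on $E$. By (35) and (36),

$$\ln\frac1{W(\infty)-W(\kappa)}\le-\ln\underline\Omega+O(\kappa)=(e^\epsilon+o(1))\,2\sqrt{\alpha\beta}\,e^{\kappa/2}.$$

Since $\epsilon$ is arbitrary, this and Step 2 prove (17). □
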